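# The Inverse Eigenvalue Problem for L-BFGS Matrices With Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Limited-memory BFGS (L-BFGS) trust-region methods for $n$ variables and $m$ linear equality constraints work with the (1,1) block of an inverse Karush-Kuhn-Tucker matrix. We determine all possible spectra of this block when $n-m\ge 2l$ and the $l$ stored pairs are feasible and have positive curvature. With the standard initial matrix $\gamma\mathbf I$, the reciprocals of its nonzero eigenvalues are characterized by an inertia condition and two linear inequalities if $m=0$, or one if $m\ge1$. Every such block is a limit of blocks that the methods generate on smooth strongly convex functions. For arbitrary $\gamma>0$ we also determine the possible joint spectra of the block and the L-BFGS matrix. Interlacing is not sufficient: the logarithms of the eigenvalues above and below $\gamma$ must solve two Horn problems with a common summand spectrum of rank at most $m$. This description carries over to the standard $\gamma$ under an explicit spectral condition.

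**Keywords** Linear Equality Constraints · L-BFGS · Inverse Eigenvalue Problem · Reduced Hessian · Horn Inequalities · Trust-Region Algorithm

## 1 Introduction

Consider the problem

$$\underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\ f(\mathbf x)\quad\text{subject to}\quad \mathbf{Ax}=\mathbf b, \tag{1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ has rank $m$. Brust, Marcia and Petra [6] solve (1) by two trust-region methods. Their model Hessian is an L-BFGS matrix $\mathbf B$, built from $\gamma\mathbf I$ and the $l$ latest pairs $(\mathbf s,\mathbf y)$ of steps and gradient differences. The *standard scaling* takes

$$\gamma=\mathbf y^T\mathbf y/\mathbf s^T\mathbf y \tag{2}$$

for the latest pair. Let $d=n-m$, and let the columns of $\mathbf Z\in\mathbb R^{n\times d}$ be an orthonormal basis of $\text{Null}(\mathbf A)$. Both methods rest on the (1,1) block of the inverse Karush-Kuhn-Tucker (KKT) matrix,

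$$\mathbf V=\mathbf Z\mathbf R^{-1}\mathbf Z^T,\qquad \mathbf R\equiv\mathbf Z^T\mathbf B\mathbf Z. \tag{3}$$

The second method computes $2l$ eigenvalues of $\mathbf V$ and shapes its trust region by their eigenvectors. We ask the inverse question: which numbers can this computation return, and how are they tied to the eigenvalues of $\mathbf B$?

We assume $d\ge2l$ throughout. The eigenvalues of $\mathbf B$ are $\lambda_1\ge\dots\ge\lambda_n$, and those of the *reduced matrix* $\mathbf R$ are $\mu_1\ge\dots\ge\mu_d$. The nonzero eigenvalues of $\mathbf V$ are the numbers $1/\mu_i$.

### 1.1 Existing results

The forward problem is well understood. The compact representation [9] gives the eigenvalues of $\mathbf B$ at a cost linear in $n$ [8,10], and the constrained case is treated in [6,7]. For $l=1$ there are closed formulas (see, e.g., [2]), which give $\lambda_1+\lambda_n=2\gamma$ under (2).

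Different pairs can generate the same matrix, as in the aggregation scheme of Berahas, Curtis and Zhou [3]. Conjugate pairs give the block form of the update [13], and single rank-two corrections are analyzed in [5]. Berglund and Johansson [4] work with the class of all matrices that have one eigenvalue of high multiplicity. We know of no description of the spectra that L-BFGS itself can have for general $l$.

Cauchy's interlacing inequalities $\lambda_i\ge\mu_i\ge\lambda_{i+m}$ relate the two spectra, and for general symmetric matrices there are no other relations [11]. When the steps are feasible, BFGS also leaves $\mathbf A\mathbf B^{-1}\mathbf A^T$ unchanged, as noted by Jin and Yu [16]. We determine the full spectral effect of this invariance.

### 1.2 Paper contribution

Each BFGS update adds one positive and one negative rank-one term. Both spectra therefore satisfy the inertia condition

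$$\text{at most } l \text{ eigenvalues exceed }\gamma,\text{ and at most } l \text{ are smaller than }\gamma. \tag{I}$$

We prove three results for feasible pairs with positive curvature.

First, with the standard scaling and $m=0$, the attainable spectra are exactly those that satisfy (I) and

$$\mu_l+\mu_d\ \le\ 2\gamma\ \le\ \mu_1+\mu_{d-l+1}. \tag{4}$$

For $m\ge1$ the right inequality disappears and the left one remains (Theorem 1). In particular, at most $l-1$ eigenvalues can reach $2\gamma$, however large the curvature in the older pairs is.

Second, for arbitrary $\gamma$ we characterize the attainable pairs of spectra $(\lambda,\mu)$ (Theorem 2). Constraints contract the two ends of the spectrum toward $\gamma$, and the contractions are coupled through Horn's problem on eigenvalues of sums. One consequence is

$$\mu_d\le\lambda_i\lambda_{n+1-i}/\gamma\le\mu_1,\qquad i=1,\dots,l .$$

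For the standard scaling the characterization remains necessary. We prove that it is sufficient under either of two explicit conditions on $\lambda$ (Corollary 2), and we do not settle the remaining cases.

Third, every matrix with the standard scaling is a limit of matrices produced by the methods of [6] on smooth strongly convex functions, given a large enough initial radius and a small enough stopping tolerance (Theorem 3). No common bound on the condition numbers of these functions is claimed.

### 1.3 Outline

Section 2 collects facts about the BFGS update and Horn's problem. Section 3 characterizes the reduced matrices, and Section 4 the joint spectra. Section 5 treats matrices generated by the algorithms. Section 6 gives two examples, and Section 7 concludes. Appendix A summarizes the notation.

## 2 Background

### 2.1 L-BFGS matrices with feasible pairs

A pair $(\mathbf s,\mathbf y)$ is *feasible* if $\mathbf{As}=\mathbf 0$ and $\mathbf s^T\mathbf y>0$. The BFGS update and its inverse are

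$$\begin{aligned}
\mathbf B_+&=\mathbf B-\frac{\mathbf{Bs}\mathbf s^T\mathbf B}{\mathbf s^T\mathbf{Bs}}+\frac{\mathbf y\mathbf y^T}{\mathbf s^T\mathbf y},\\
\mathbf B_+^{-1}&=\Big(\mathbf I-\frac{\mathbf s\mathbf y^T}{\mathbf s^T\mathbf y}\Big)\mathbf B^{-1}\Big(\mathbf I-\frac{\mathbf y\mathbf s^T}{\mathbf s^T\mathbf y}\Big)+\frac{\mathbf s\mathbf s^T}{\mathbf s^T\mathbf y}.
\end{aligned}\tag{5}$$

By an *L-BFGS matrix* we mean the result of $l$ updates of $\gamma\mathbf I$, $\gamma>0$, with feasible pairs. It is *standard* if the pairs can be chosen so that the last one satisfies (2). Two pairs are *conjugate* if $\mathbf s_1^T\mathbf y_2=\mathbf s_2^T\mathbf y_1=0$. The following properties are immediate from (5).

- **(P1)** Multiplying a pair by a nonzero number does not change the update. A pair with $\mathbf{Bs}=\mathbf y$ leaves $\mathbf B$ unchanged. Thus a memory that is not full is covered by repeating the last pair.
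- **(P2)** After an update, $\mathbf B_+\mathbf s=\mathbf y$. This equation survives later updates by pairs conjugate to $(\mathbf s,\mathbf y)$.
- **(P3)** The reduced matrix is generated from $\gamma\mathbf I_d$ by the pairs $(\mathbf Z^T\mathbf s,\mathbf Z^T\mathbf y)$.

Dividing $\gamma$ and every $\mathbf y$ by the same positive number divides $\mathbf B$ by that number. We therefore take $\gamma=1$ in proofs when convenient.

### 2.2 Horn triples

Let $\alpha,\beta,\chi\in\mathbb R^N$ be nonincreasing. We call $(\alpha,\beta;\chi)$ a *Horn triple* if there are real symmetric matrices with spectra $\alpha$ and $\beta$ whose sum has spectrum $\chi$. We use two published results.

- **(H1)** The Horn triples form a polyhedral cone defined by linear inequalities with integer coefficients. If $\alpha,\beta,\chi$ are partitions, they form a Horn triple exactly when the Littlewood-Richardson coefficient $c^{\chi}_{\alpha\beta}$ is positive. (Klyachko [17] and Knutson and Tao [19]; see [12], which includes the real symmetric case.)
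- **(H2)** The triple $(\alpha,\beta;\chi)$ is a Horn triple exactly when there are real positive definite $\mathbf X,\mathbf Y$ such that $\mathbf X$, $\mathbf Y$ and $\mathbf Y^{1/2}\mathbf X\mathbf Y^{1/2}$ have spectra $e^\alpha$, $e^\beta$ and $e^\chi$. (Klyachko [18] in the complex case and Alekseev, Meinrenken and Woodward [1] in the real case. Both state it in the equivalent form for singular values of products.)

## 3 Spectrum of the Reduced Matrix

### 3.1 Representation by conjugate pairs

We say that a symmetric matrix $\mathbf E$ *vanishes on* a subspace if $\mathbf u^T\mathbf E\mathbf v=0$ for all $\mathbf u,\mathbf v$ in it. The first lemma replaces the $l$ updates by one condition on a subspace.

**Lemma 1** *Let $\mathbf B$ be positive definite, and let $\mathcal S\subseteq\text{Null}(\mathbf A)$ have dimension $l$. Then $\mathbf B$ is an L-BFGS matrix with steps in $\mathcal S$ if and only if $\mathbf E\equiv\mathbf I-\gamma\mathbf B^{-1}$ vanishes on $\mathcal S^\perp$. In that case, for every $\mathbf B$-orthogonal basis $\mathbf s_1,\dots,\mathbf s_l$ of $\mathcal S$, the pairs $(\mathbf s_i,\mathbf B\mathbf s_i)$ generate $\mathbf B$, and*

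$$\mathbf B=\gamma(\mathbf I-\boldsymbol\Pi)+\mathbf W\mathbf W^T. \tag{6}$$

*Here $\boldsymbol\Pi$ is the orthogonal projector onto $\mathcal S$, and $\mathbf W$ has the columns $\mathbf w_i=\mathbf B\mathbf s_i/(\mathbf s_i^T\mathbf B\mathbf s_i)^{1/2}$.*

*Proof* By (5), $\mathbf u^T\mathbf B_+^{-1}\mathbf v=\mathbf u^T\mathbf B^{-1}\mathbf v$ whenever $\mathbf u,\mathbf v\perp\mathbf s$. This proves necessity.

Conversely, suppose that $\mathbf E$ vanishes on $\mathcal S^\perp$, and let $\widetilde{\mathbf B}$ be generated by the pairs $(\mathbf s_i,\mathbf B\mathbf s_i)$. By (P2), the symmetric matrix $\widetilde{\mathbf B}^{-1}-\mathbf B^{-1}$ maps $\mathbf B\mathcal S$ to zero. By the first part it vanishes on $\mathcal S^\perp$. Since $\mathbb R^n=\mathbf B\mathcal S\oplus\mathcal S^\perp$, it is zero.

The two sides of (6) agree on $\mathcal S$. For $\mathbf u\in\mathcal S^\perp$ we have $\mathbf W^T\mathbf B^{-1}\mathbf u=\mathbf 0$ and $\gamma(\mathbf I-\boldsymbol\Pi)\mathbf B^{-1}\mathbf u=\mathbf u$. Hence they also agree on the complementary subspace $\mathbf B^{-1}\mathcal S^\perp$. □

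The steps of any L-BFGS matrix lie in some such $\mathcal S$, and every nonzero $\mathbf s\in\mathcal S$ can serve as the last step. If $\mathbf y=\mathbf{Bs}=\mathbf{Wc}$, then $\mathbf s^T\mathbf y=\|\mathbf c\|_2^2$. Therefore

$$\Big\{\frac{\mathbf y^T\mathbf y}{\mathbf s^T\mathbf y}:\ \mathbf 0\ne\mathbf s\in\mathcal S,\ \mathbf y=\mathbf{Bs}\Big\}=\big[\lambda_{\min}(\mathbf W^T\mathbf W),\ \lambda_{\max}(\mathbf W^T\mathbf W)\big]. \tag{7}$$

**Lemma 2** *A positive definite $\mathbf B$ is an L-BFGS matrix if and only if it satisfies* (I) *and $\gamma\mathbf A\mathbf B^{-1}\mathbf A^T=\mathbf A\mathbf A^T$.*

*Proof* By Lemma 1, we need a subspace of dimension $n-l$ that contains $\text{Range}(\mathbf A^T)$ and on which $\mathbf E$ vanishes. Let $\mathbf E$ have $n_+$ positive and $n_-$ negative eigenvalues. By Witt's theorem, every maximal subspace on which $\mathbf E$ vanishes has dimension $n-\max(n_+,n_-)$. Since $m\le n-l$, the required subspace exists exactly when $\mathbf E$ vanishes on $\text{Range}(\mathbf A^T)$ and $\max(n_+,n_-)\le l$. □

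### 3.2 The effect of the scaling

We first prescribe the quotient of the last pair independently of $\gamma$.

**Lemma 3** *Let $m=0$ and $\tau>0$. A positive definite $\mathbf B$ is an L-BFGS matrix whose last pair has $\mathbf y^T\mathbf y/\mathbf s^T\mathbf y=\tau$ if and only if it satisfies* (I) *and*

$$\lambda_l+\lambda_n\le\gamma+\tau\le\lambda_1+\lambda_{n-l+1}. \tag{8}$$

*Proof* For necessity, choose the basis in Lemma 1 so that $\mathbf s_l$ is the last step. Then $\|\mathbf w_l\|_2^2=\tau$. By interlacing, the matrix $\mathbf C=\gamma(\mathbf I-\boldsymbol\Pi)+\mathbf w_l\mathbf w_l^T$ has the nonincreasing eigenvalues

$$\theta_+,\ \underbrace{\gamma,\dots,\gamma}_{n-l-1},\ \theta_-,\ \underbrace{0,\dots,0}_{l-1},$$

and its trace gives $\theta_++\theta_-=\gamma+\tau$. By (6), $\mathbf B-\mathbf C$ is positive semidefinite of rank $l-1$. Weyl's inequalities yield

$$\lambda_l\le\theta_+\le\lambda_1,\qquad \lambda_n\le\theta_-\le\lambda_{n-l+1}.$$

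Adding these proves (8).

For sufficiency, let $\mathbf u_1,\dots,\mathbf u_n$ be orthonormal eigenvectors of $\mathbf B$. For $i\le l$ and $j=n-l+i$, condition (I) gives $\lambda_i\ge\gamma\ge\lambda_j$. Put

$$\mathbf s_i=\sqrt{1-\gamma/\lambda_i}\ \mathbf u_i+\sqrt{\gamma/\lambda_j-1}\ \mathbf u_j, \tag{9}$$

or $\mathbf s_i=\mathbf u_i$ if both coefficients are zero. In the plane spanned by $\mathbf u_i$ and $\mathbf u_j$, the matrix $\mathbf E$ vanishes on the line orthogonal to $\mathbf s_i$. These $l$ planes are invariant and mutually orthogonal, and $\mathbf E$ maps their orthogonal complement to zero. Thus Lemma 1 applies to $\mathcal S=\text{span}\{\mathbf s_1,\dots,\mathbf s_l\}$.

Taking the trace of (6) on the $i$th plane gives $\|\mathbf w_i\|_2^2=\lambda_i+\lambda_{n-l+i}-\gamma$. The matrix $\mathbf W^T\mathbf W$ is diagonal, so (8) says that $\tau$ lies in the interval (7). □

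**Theorem 1** *Let $d\ge2l$ and $\gamma>0$, and let $\mathbf R\in\mathbb R^{d\times d}$ be positive definite with eigenvalues $\mu_1\ge\dots\ge\mu_d$.*

1. *$\mathbf R$ is the reduced matrix of an L-BFGS matrix if and only if it satisfies* (I).
2. *For $m=0$, it is the reduced matrix of a standard L-BFGS matrix if and only if it satisfies* (I) *and* (4).
3. *For $m\ge1$, it is the reduced matrix of a standard L-BFGS matrix if and only if it satisfies* (I) *and $\mu_l+\mu_d\le2\gamma$.*

*Proof* By (P3), Lemma 3 applies to $\mathbf R$ with $\tau=\|\mathbf Z^T\mathbf y\|_2^2/\mathbf s^T\mathbf y$. Conversely, pairs in $\mathbb R^d$ lift to feasible pairs through $\mathbf Z$. Under (I), the possible values of $\tau$ form the nonempty interval

$$[\mu_l+\mu_d-\gamma,\ \mu_1+\mu_{d-l+1}-\gamma]\subset(0,\infty).$$

This proves part 1. For $m=0$, (2) says $\tau=\gamma$, which proves part 2.

For $m\ge1$, (2) implies $\tau\le\gamma$. Conversely, if $\tau\le\gamma$, adding a vector of suitable length in $\text{Range}(\mathbf A^T)$ to the last lifted $\mathbf y$ enforces (2) and does not change $\mathbf R$. The interval contains such a $\tau$ exactly when $\mu_l+\mu_d\le2\gamma$. □

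### 3.3 Recovering the pairs and computational complexity

Formula (9) inverts the partial eigendecomposition. It also applies to the shifted block $\mathbf V(\sigma)=\mathbf Z(\mathbf R+\sigma\mathbf I)^{-1}\mathbf Z^T$ of [6, Sec. 4], and to pairs collected before the constraints were imposed.

**Corollary 1** *Let $\mathbf B$ be generated from $\gamma\mathbf I$ by $l$ pairs with $\mathbf s^T\mathbf y>0$ that need not satisfy $\mathbf{As}=\mathbf 0$, and let $\sigma\ge0$. Let $\mathbf v_i$ be orthonormal eigenvectors of $\mathbf V$ for the eigenvalues $1/\mu_i$. Then $\mathbf V(\sigma)$ is the block* (3) *of the matrix generated from $(\gamma+\sigma)\mathbf I$ by the feasible pairs*

$$\begin{aligned}
\mathbf s_i&=\sqrt{\tfrac{\mu_i-\gamma}{\mu_i+\sigma}}\ \mathbf v_i+\sqrt{\tfrac{\gamma-\mu_j}{\mu_j+\sigma}}\ \mathbf v_j,\\
\mathbf y_i&=\sqrt{(\mu_i-\gamma)(\mu_i+\sigma)}\ \mathbf v_i+\sqrt{(\gamma-\mu_j)(\mu_j+\sigma)}\ \mathbf v_j,
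\end{aligned}$$

*where $i=1,\dots,l$, $j=d-l+i$, and zero pairs are omitted.*

*Proof* The matrix $\mathbf R+\sigma\mathbf I$ satisfies (I) with $\gamma+\sigma$ in place of $\gamma$. Apply (9) to it and use (P3). An omitted pair would leave the matrix unchanged by (P1). □

Given the eigenvectors, forming these pairs takes $4ln+\mathcal O(l)$ multiplications.

## 4 Joint Spectra of the L-BFGS Matrix and the Reduced Matrix

In this section $m\ge1$, and $\lambda\in\mathbb R^n$ and $\mu\in\mathbb R^d$ are positive nonincreasing lists that satisfy (I). We call $(\lambda,\mu)$ *attainable* if some L-BFGS matrix has spectrum $\lambda$ and its reduced matrix has spectrum $\mu$. For $i=1,\dots,l$ define

$$p_i=\log\frac{\lambda_i}{\gamma},\quad q_i=\log\frac{\gamma}{\lambda_{n+1-i}},\quad \bar p_i=\log\frac{\mu_i}{\gamma},\quad \bar q_i=\log\frac{\gamma}{\mu_{d+1-i}}.$$

These four lists are nonnegative and nonincreasing. We first express attainability by a Horn problem of size $n$, and then split it into two problems of size $l$.

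### 4.1 Reduction to one Horn problem

Let

$$\begin{aligned}
\alpha&=(q_1,\dots,q_l,0,\dots,0,-p_l,\dots,-p_1)\in\mathbb R^n,\\
\bar\alpha&=(\bar q_1,\dots,\bar q_l,0,\dots,0,-\bar p_l,\dots,-\bar p_1)\in\mathbb R^d .
\end{aligned}$$

Writing $t^{[m]}$ for $m$ copies of $t$, put $\beta(t)=(t^{[m]},0^{[d]})$ and $\chi(t)=(t^{[m]},\bar\alpha)$. The idea of reaching a block problem as a limit of Horn problems is known (see, e.g., [14]).

**Lemma 4** *The pair $(\lambda,\mu)$ is attainable if and only if $(\alpha,\beta(t);\chi(t))$ is a Horn triple for all sufficiently large $t$.*

*Proof* Let $\gamma=1$, and choose orthonormal coordinates whose first $m$ axes span $\text{Range}(\mathbf A^T)$. Put $\mathbf H=\mathbf B^{-1}$. By Lemma 2, attainability means that there is an $\mathbf H$ with spectrum $e^\alpha$ such that $\mathbf H_{11}=\mathbf I_m$ and $\mathbf R=(\mathbf H^{-1})_{22}$ has spectrum $\mu$.

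Let $\mathbf Y_t=\text{diag}(e^t\mathbf I_m,\mathbf I_d)$ and $\mathbf G_t=\mathbf Y_t^{1/2}\mathbf H\mathbf Y_t^{1/2}$. As $t\to\infty$,

$$e^{-t}\mathbf G_t\to\text{diag}(\mathbf H_{11},\mathbf 0),\qquad \mathbf G_t^{-1}\to\text{diag}(\mathbf 0,\mathbf R), \tag{10}$$

uniformly over the compact set of symmetric matrices $\mathbf H$ with spectrum $e^\alpha$.

Suppose that $(\lambda,\mu)$ is attainable. By (10), the logarithms of the eigenvalues of $\mathbf G_t$ are $\chi(t)+o(1)$. By (H2), $(\alpha,\beta(t);\chi(t)+o(1))$ is a Horn triple. Each of the finitely many linear forms that define the cone in (H1), evaluated at $(\alpha,\beta(t);\chi(t))$, is therefore an affine function of $t$ bounded below by $-o(1)$. Such a function is nonnegative for large $t$.

Conversely, for each large $t$, (H2) and an orthogonal change of basis give an $\mathbf H$ with spectrum $e^\alpha$ for which $\mathbf G_t$ has spectrum $e^{\chi(t)}$. Take a convergent subsequence of these matrices as $t\to\infty$. By (10), its limit has $\mathbf H_{11}=\mathbf I_m$ and a reduced matrix with spectrum $\mu$. □

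### 4.2 Splitting the Horn problem

For large $m$, the next identity is a form of the stable branching rule for general linear groups [15]. Cones of a related form occur in Paradan's work [21]. We give a direct proof for every $m$, using standard properties of Schur polynomials [20, Ch. I]. Adding an integer $N$ to a list means adding it to each entry.

**Lemma 5** *Let $p,q,\bar p,\bar q$ have integer entries, and let $t>\max(q_1,\bar q_1)$ and $N\ge\max(p_1,\bar p_1)$ be integers. Then*

$$c^{\chi(t)+N}_{\alpha+N,\ \beta(t)}=\sum_{\zeta}c^{p}_{\bar p\,\zeta}\ c^{q}_{\bar q\,\zeta}, \tag{11}$$

*where $\zeta$ runs over the partitions with at most $m$ parts.*

*Proof* Let $s_{\kappa/\nu}(z)=\sum_\zeta c^\kappa_{\nu\zeta}s_\zeta(z)$ be the skew Schur polynomial in $z=(z_1,\dots,z_m)$. It is zero unless $\nu\subseteq\kappa$.

Split the diagram $(\chi(t)+N)/(\alpha+N)$ after column $N$. The right part is the diagram $(t^{[m]},\bar q)/q$ and lies in the first $m+l$ rows. The left part is $p/\bar p$ rotated by a half turn and lies in the last $l$ rows. Because $d\ge2l$, the parts share no row or column. A half turn does not change a skew Schur polynomial, so

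$$s_{(\chi(t)+N)/(\alpha+N)}(z)=s_{p/\bar p}(z)\ s_{(t^{[m]},\bar q)/q}(z).$$

If one of the containments fails, both sides are zero.

Let primes denote conjugate partitions. The elementary symmetric polynomials satisfy $e_{m-r}(z)=e_m(z)\,e_r(z^{-1})$ for every integer $r$. Hence the dual Jacobi-Trudi formula gives

$$\begin{aligned}
s_{(t^{[m]},\bar q)/q}(z)&=\det\big[e_{m+\bar q_i'-q_j'-i+j}(z)\big]_{i,j=1}^t\\
&=e_m(z)^t\det\big[e_{q_j'-\bar q_i'-j+i}(z^{-1})\big]_{i,j=1}^t
=e_m(z)^t\,s_{q/\bar q}(z^{-1}).
\end{aligned}$$

The left side of (11) is thus the coefficient of $s_{\beta(t)}=e_m^t$ in the Schur expansion of $e_m(z)^t\,s_{p/\bar p}(z)\,s_{q/\bar q}(z^{-1})$. The Schur polynomials with at most $m$ parts are orthonormal characters of the unitary group $U(m)$, on which $|e_m|=1$ and $z^{-1}=\bar z$. The coefficient is therefore the inner product of $s_{p/\bar p}$ and $s_{q/\bar q}$, which is the right side of (11). □

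**Theorem 2** *Let $m\ge1$, $d\ge2l$ and $\gamma>0$, with* (2) *not imposed, and let $\lambda$ and $\mu$ satisfy* (I). *The pair $(\lambda,\mu)$ is attainable if and only if there is a list $\zeta_1\ge\dots\ge\zeta_l\ge0$ with at most $m$ nonzero entries such that*

$$(\bar p,\zeta;p)\quad\text{and}\quad(\bar q,\zeta;q)\quad\text{are both Horn triples.} \tag{12}$$

*Proof* Let $\mathcal C_1$ and $\mathcal C_2$ be the sets of quadruples $(p,q,\bar p,\bar q)$ of nonnegative nonincreasing lists that satisfy the conditions of Lemma 4 and of the theorem, respectively.

Both are rational polyhedral cones. Indeed, $\mathcal C_1$ contains zero, so no inequality from (H1) has a negative coefficient of $t$, and $\mathcal C_1$ is cut out by those whose coefficient of $t$ is zero. The set $\mathcal C_2$ is a projection of a rational polyhedral cone. It therefore suffices to compare rational points.

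A rational point of $\mathcal C_1$ can be scaled to an integer point. Adding $N$ to $\alpha$ and $\chi(t)$ preserves Horn triples, so by (H1) the left side of (11) is positive for large $t$. Some term on the right is then positive. Its partition $\zeta$ is contained in $p$, so it has at most $l$ parts, and it satisfies (12).

A rational point of $\mathcal C_2$ has a rational $\zeta$, and we scale both to integers. The right side of (11) is then positive. The condition of Lemma 4 follows for all large integers $t$, and for all large real $t$ by convexity. □

Thus attainability is the feasibility of a linear system in the $l$ unknowns $\zeta_i$. The system does not depend on $n$, and it is the same for all $m\ge l$.

### 4.3 The standard scaling

**Corollary 2** *An attainable pair $(\lambda,\mu)$ is attained by a standard L-BFGS matrix in each of the following cases:*

1. *one of the sums $\lambda_i+\lambda_{n+1-i}$, $i\le l$, is smaller than $2\gamma$ and another is larger;*
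2. *$\lambda$ has at most $l-1$ entries on each side of $\gamma$.*

*Proof* Let $\gamma=1$, and let $\mathbf B$ attain $(\lambda,\mu)$.

For case 1, use (6) and let $\boldsymbol\Pi_W$ be the orthogonal projector onto the range of $\mathbf W$. If $\mathbf W^T\mathbf W\succeq\mathbf I$, then $\mathbf B-\mathbf I\succeq\boldsymbol\Pi_W-\boldsymbol\Pi$. The difference of two orthogonal projectors of equal rank has a spectrum that is symmetric about zero. Hence $\lambda_i+\lambda_{n+1-i}\ge2$ for all $i$, contrary to the assumption. In the same way $\mathbf W^T\mathbf W\preceq\mathbf I$ is impossible. Thus the interval (7) contains $1$.

In case 2, Lemma 2 shows that $l-1$ feasible pairs generate $\mathbf B$. Since $\text{rank}(\mathbf B-\mathbf I)<d$, there is a nonzero $\mathbf s\in\text{Null}(\mathbf A)$ with $\mathbf{Bs}=\mathbf s$. Append the pair $(\mathbf s,\mathbf s)$ and use (P1). □

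### 4.4 Explicit inequalities

Taking traces in (12) gives the determinant identity

$$\lambda_1\cdots\lambda_n=\gamma^m\mu_1\cdots\mu_d. \tag{13}$$

For one constraint this is all that must be added to interlacing. For two constraints and two pairs, new inequalities appear.

**Corollary 3** *Under the assumptions of Theorem 2, the following hold.*

1. *For $m=1$, the pair $(\lambda,\mu)$ is attainable if and only if $\lambda_i\ge\mu_i\ge\lambda_{i+1}$ for all $i$ and* (13) *holds.*
2. *For $l=2$ and $m\ge2$, it is attainable if and only if $\bar p\le p$ and $\bar q\le q$ entrywise,* (13) *holds, and each of the four ratios*
$$\lambda_1/\lambda_2,\qquad \mu_1/\mu_2,\qquad \lambda_{n-1}/\lambda_n,\qquad \mu_{d-1}/\mu_d$$
*is at most the product of the other three.*
3. *Every attainable pair satisfies*
$$\mu_1\ge\max\Big\{\lambda_{m+1},\ \max_{i\le l}\frac{\lambda_i\lambda_{n+1-i}}{\gamma}\Big\},\qquad \mu_d\le\min\Big\{\lambda_{d},\ \min_{i\le l}\frac{\lambda_i\lambda_{n+1-i}}{\gamma}\Big\}.$$
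*For every $\lambda$, some attainable pair gives equality in both bounds.*

*Proof* For $\zeta=(\zeta_1,0,\dots,0)$, the triple $(\bar p,\zeta;p)$ is a Horn triple exactly when $p_1\ge\bar p_1\ge p_2\ge\dots\ge p_l\ge\bar p_l$ and $\zeta_1=\sum_i(p_i-\bar p_i)$. The same holds for $q$, and the remaining interlacing inequalities follow from (I). This proves part 1.

For part 2, let $T$ be the common value of $\sum_i(p_i-\bar p_i)$ and $\sum_i(q_i-\bar q_i)$, which agree exactly when (13) holds. Write $g_p=p_1-p_2$, and similarly for the other lists. The traceless part of a symmetric $2\times2$ matrix is a planar vector whose length is proportional to the eigenvalue gap. Hence (12) with $\zeta_2\ge0$ asks that $\zeta_1+\zeta_2=T$ and that $g_\zeta$ lie in all three intervals

$$[0,T],\qquad [\,|g_p-g_{\bar p}|,\ g_p+g_{\bar p}\,],\qquad [\,|g_q-g_{\bar q}|,\ g_q+g_{\bar q}\,].$$

Intervals have a common point exactly when they meet pairwise. The first meets the other two exactly when $\bar p\le p$ and $\bar q\le q$. The last two meet exactly when each of the four gaps is at most the sum of the other three.

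For part 3, Weyl's inequalities applied to (12) give $p_i\le\bar p_1+\zeta_i$ and $\zeta_i\le q_i$. Thus $\bar p_1\ge p_i-q_i$, and likewise $\bar q_1\ge q_i-p_i$. Together with interlacing, these are the stated bounds. For equality, take $\zeta_i=\min(p_i,q_i)$ for $i\le\min(l,m)$ and $\zeta_i=0$ otherwise. Let $\bar p$ and $\bar q$ be the sorted lists $p-\zeta$ and $q-\zeta$. Diagonal matrices show that (12) holds. □

## 5 Matrices Generated by the Trust-Region Methods

So far the pairs were arbitrary, whereas an algorithm determines each step from the earlier pairs. Both methods of [6] first try the step

$$\mathbf s_k=-\mathbf V_k\mathbf g_k,\qquad \mathbf g_k=\nabla f(\mathbf x_k). \tag{14}$$

They accept it, without reducing the radius, if it lies in the trust region and the ratio $\rho_k$ of actual to predicted reduction exceeds a threshold $c_1$. The experiments in [6] use $c_1=0$. We take $\gamma_k$ from (2), as defined in [6, Sec. 2.1] and in [7]. (The algorithm listings in [6] print a different quotient.)

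**Theorem 3** *Let $\mathbf B$ be a standard L-BFGS matrix with scalar $\gamma$, let $\mathbf x_0$ be feasible, and let $\varepsilon>0$. There are an index $K$ and a strongly convex $f\in C^\infty(\mathbb R^n)$ with bounded Hessian such that the iteration $\mathbf x_{k+1}=\mathbf x_k+\mathbf s_k$, with steps* (14), *memory $l$, scaling* (2) *and $\mathbf B_0=\mathbf I$, satisfies*

$$\rho_k>\tfrac12\quad(k<K),\qquad \|\mathbf B_K-\mathbf B\|_2+|\gamma_K-\gamma|<\varepsilon .$$

*Proof* By Lemma 1, $\mathbf B$ is generated by mutually conjugate pairs $(\hat{\mathbf s}_i,\hat{\mathbf y}_i)$, the last of which satisfies (2). Put $\mathbf P=\mathbf Z\mathbf Z^T$ and $\pi_i=(\hat{\mathbf s}_i,\mathbf P\hat{\mathbf y}_i)$. We regard the current reduced matrix $\mathbf R$ as acting on $\text{Null}(\mathbf A)$.

*Step 1: an idealized run.* We first allow the projected gradient to be reset whenever it reaches zero. A *leg* begins with the gradient $-\mathbf{Rs}$ for a chosen $\mathbf s\neq\mathbf 0$, so that (14) gives the step $\mathbf s$. We use four kinds of legs.

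- A *copy* chooses $\mathbf y=\mathbf{Rs}$ and ends at gradient zero.
- A *rescaling* chooses $\mathbf y=c\mathbf{Rs}$, where $0<c<3/2$ and $c\ne1$. The new gradient is $(1-1/c)\mathbf y$, so the next step is $-(1-1/c)\mathbf s$. We let that step end at gradient zero. By (P1), this stores $(\mathbf s,\mathbf y)$ twice.
- A *turn* chooses $\mathbf y=\mathbf{Rs}+\mathbf h$, where $\mathbf 0\ne\mathbf h\perp\mathbf s$. The next step is $\mathbf t=-\mathbf R_+^{-1}\mathbf h$, where $\mathbf R_+$ is the next reduced matrix. We let it end at gradient zero. This stores the conjugate pairs $(\mathbf s,\mathbf y)$ and $(\mathbf t,-\mathbf h)$.
- The *final leg* is one step with any $\mathbf y$ such that $\mathbf s^T\mathbf y>0$.

Suppose that the memory ends with $\pi_1,\dots,\pi_j$, where $0\le j\le l-2$, and put $\mathbf s=\hat{\mathbf s}_{j+1}$. By (P2), $\mathbf R\hat{\mathbf s}_i=\mathbf P\hat{\mathbf y}_i$ for $i\le j$. Hence $(\mathbf s,c\mathbf{Rs})$ is conjugate to $\pi_1,\dots,\pi_j$.

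Perform a rescaling along $\mathbf s$, followed by copies along $\hat{\mathbf s}_1,\dots,\hat{\mathbf s}_j$. When its copy is made, $\pi_i$ is among the latest $j+2\le l$ pairs, and all later pairs are conjugate to it. By (P2), the copies store $\pi_1,\dots,\pi_j$ again, and the whole round multiplies $\mathbf{Rs}$ by $c$. After finitely many rounds with suitable factors, possibly none, we have $\mathbf s^T\mathbf{Rs}=\mathbf s^T\hat{\mathbf y}_{j+1}$.

Now $\mathbf h=\mathbf P\hat{\mathbf y}_{j+1}-\mathbf{Rs}$ is orthogonal to $\hat{\mathbf s}_1,\dots,\hat{\mathbf s}_{j+1}$. Store $\pi_{j+1}$ by a turn, or by a copy if $\mathbf h=\mathbf 0$. The extra pair of the turn is conjugate to $\pi_1,\dots,\pi_{j+1}$, because $\mathbf t^T\mathbf P\hat{\mathbf y}_i=-\mathbf h^T\hat{\mathbf s}_i=0$. Again only $j+2$ places in the memory are involved, so copies along $\hat{\mathbf s}_1,\dots,\hat{\mathbf s}_{j+1}$ make the memory end with $\pi_1,\dots,\pi_{j+1}$.

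By induction we reach $j=l-1$, and the final leg stores $\pi_l$. In the last $l$ steps we add the normal components $(\mathbf I-\mathbf P)\hat{\mathbf y}_i$ to the gradient differences. By (P3) they affect the reduced matrices only through the scalars $\gamma_k$, whose values the argument did not use. The idealized run therefore ends with exactly $\mathbf B$ and $\gamma$.

*Step 2: removing the resets.* Number the legs $r=0,1,\dots$, and let $\eta>0$. Assign each index $k<K$ to the leg in which step $k$ is taken, and the last index $K$ to the final leg. For $k$ in leg $r$, let $\mathbf P\mathbf g_k$ and $(\mathbf I-\mathbf P)\mathbf y_k$ be $\eta^r$ times their idealized values, with $(\mathbf I-\mathbf P)\mathbf g_0=\mathbf 0$. Thus the zero gradient at the end of a leg is replaced by the much smaller first gradient of the next leg. Define the steps by (14).

The L-BFGS matrix and the quotient (2) are continuous in the pairs and unchanged when a pair is multiplied by a nonzero number. Induction on $k$ shows that $\eta^{-r}(\mathbf s_k,\mathbf y_k)$ tends to the idealized pair as $\eta\to0$. Hence all pairs have positive curvature for small $\eta$, and $(\mathbf B_K,\gamma_K)\to(\mathbf B,\gamma)$.

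*Step 3: function values.* Put $f_0=0$ and $f_{k+1}=f_k+\mathbf g_k^T\mathbf s_k+\theta_k\mathbf s_k^T\mathbf y_k$. Here $\theta_k=1/2$, except in the final leg, where $\theta_k\in(0,1)$ is a small constant. Then

$$\rho_k=2-2\theta_k\,\frac{\mathbf s_k^T\mathbf y_k}{\mathbf s_k^T\mathbf B_k\mathbf s_k}.$$

As $\eta\to0$, this tends to $2-c$ in the first step of a rescaling, to a number near $2$ in the final leg, and to $1$ otherwise. Thus $\rho_k>1/2$ for small $\eta$.

We claim that for small $\eta$

$$f_j-f_i-\mathbf g_i^T(\mathbf x_j-\mathbf x_i)>0\qquad(i\ne j). \tag{15}$$

Only projected gradients enter this expression. Let $r$ be the earlier of the legs of $i$ and $j$. If it is the final leg, (15) follows from $0<\theta_k<1$.

Otherwise, multiply (15) by $\eta^{-2r}$ and let $\eta\to0$. We obtain the same expression for two distinct points of the idealized leg $r$, where an index from a later leg is replaced by the end point of leg $r$. That leg consists of one pair, two proportional pairs, or two conjugate pairs. On its affine hull, its data are therefore those of a strictly convex quadratic. The limit is positive, which proves (15).

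*Step 4: interpolation.* By (15), for small $\delta>0$ only the $i$th term of

$$\max_{0\le i\le K}\Big\{f_i+\mathbf g_i^T(\mathbf x-\mathbf x_i)+\tfrac\delta2\|\mathbf x-\mathbf x_i\|_2^2\Big\}$$

is active near $\mathbf x_i$. This function is $\frac\delta2\|\mathbf x\|_2^2$ plus a convex piecewise affine function. Convolution with a smooth radial probability density of small support makes it smooth and strongly convex with bounded Hessian. Near every $\mathbf x_i$ the convolution only adds one and the same constant. Subtracting that constant gives $f$. □

Scaling all steps and gradients by a common factor, and the values by its square, makes $\|\mathbf P\mathbf g_0\|_2=1$. Then $\mathbf B_0=\mathbf I$ agrees with the initial scaling in [6]. Both methods of [6] take exactly these steps if $c_1\le1/2$, the initial radius is large enough, and the stopping tolerance is small enough. Consequently, no further closed condition on $(\mathbf R,\gamma)$, beyond those of Theorem 1, holds for all runs on smooth strongly convex functions.

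## 6 Examples

Both examples have $\gamma=1$.

### 6.1 Example I

Let $l=1$ and $\mu=(1,\dots,1,\frac12)$. This list violates the right inequality in (4), so no unconstrained standard matrix has it. With the constraint $x_n=0$, take $\mathbf s=\mathbf e_1$ and $\mathbf y=\frac12(\mathbf e_1+\mathbf e_n)$. Then (2) holds and $\mathbf R=\text{diag}(\frac12,1,\dots,1)$. The two nontrivial eigenvalues of $\mathbf B$ are $1\pm1/\sqrt2$. Their sum is $2$ and their product is $\frac12$, in agreement with (8) and (13).

### 6.2 Example II

Let $l=2$, $m\ge2$ and $\lambda=(4,1,\dots,1,\frac12,\frac12)$. The list $\mu=(1,\dots,1)$ satisfies interlacing and (13), and each of the two spectra occurs separately with the standard scaling. They cannot occur together, because the four ratios in Corollary 3 are $4,1,1,1$.

In fact, part 3 of that corollary gives $\mu_1\ge2$ and $\mu_d\le\frac12$, however many constraints are imposed. Since $\lambda_2+\lambda_{n-1}<2<\lambda_1+\lambda_n$, Corollary 2 shows that a standard matrix attains both bounds.

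## 7 Conclusion

For $n-m\ge2l$ and feasible pairs, we characterized the reduced L-BFGS matrices, and hence the (1,1) blocks of the inverse KKT matrix, with and without the standard scaling. Up to closure, the trust-region methods produce all of the standard ones on smooth strongly convex functions. For an arbitrary scaling, the joint spectra of the full and reduced matrices are described by two coupled Horn problems whose size is the memory $l$. The joint problem for the standard scaling remains open outside the cases of Corollary 2.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $d$, $\mathbf Z$, $\mathbf P$ | dimension of $\text{Null}(\mathbf A)$, an orthonormal basis, and the orthogonal projector |
| $\mathbf B$, $\lambda$ | L-BFGS matrix and its spectrum |
| $\mathbf R$, $\mu$ | reduced matrix $\mathbf Z^T\mathbf{BZ}$ and its spectrum |
| $\mathbf V$ | (1,1) block $\mathbf Z\mathbf R^{-1}\mathbf Z^T$ |
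| $\mathbf E$ | $\mathbf I-\gamma\mathbf B^{-1}$ |
| $\mathcal S$, $\boldsymbol\Pi$, $\mathbf W$ | step subspace, its projector, and the factor in (6) |
| $p,q$ and $\bar p,\bar q$ | logarithmic distances from $\gamma$ of the $l$ largest and $l$ smallest entries of $\lambda$ and of $\mu$ |
| $\zeta$ | common summand spectrum in (12) |
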